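# A Short Proof of the Error Bounds for Kinetic Interacting Particle Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the nonasymptotic error bound of Valsecchi Oliva and Akyildiz for KIPLMC1, a kinetic particle method for maximum marginal likelihood estimation. The assumptions, parameter range and constants are unchanged. In suitable step-size dependent coordinates, one step of the algorithm acts on differences through $2\times2$ matrices with opposite off-diagonal entries. Each is a scaled rotation plus a scaled reflection, so contraction follows from the triangle inequality. No convergence theorem for a Langevin diffusion or its discretisations is used. The same estimate also proves the companion bound for the splitting scheme KIPLMC2, in a form that does not grow with the number of particles.

## 1 Introduction

A latent variable model specifies a joint density $p_\theta(x,y)$ for observed data $y$ and unobserved $x\in\mathbb R^{d_x}$, indexed by a parameter $\theta\in\mathbb R^{d_\theta}$. With $y$ fixed, write $U(\theta,x)=-\log p_\theta(x,y)$. Maximum marginal likelihood estimation (MMLE) asks for

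$$
\bar\theta_\star\in\operatorname*{argmin}_{\theta}\kappa(\theta),\qquad \kappa(\theta)=-\log\int e^{-U(\theta,x)}\,\mathrm dx .
$$

The integral is rarely available, and neither are the steps of the classical EM algorithm [6]. Particle methods instead evolve $\theta$ together with $N$ copies of the latent variable [1, 9]. Valsecchi Oliva and Akyildiz [15] introduced two kinetic methods of this kind, KIPLMC1 and KIPLMC2. Their main theorem shows that, for smooth and strongly convex $U$, KIPLMC1 reaches accuracy $\varepsilon$ in $\widetilde{\mathcal O}(\sqrt{d_x}\,\varepsilon^{-1})$ steps.

**Contributions.** We derive the guarantees of [15] from one elementary matrix inequality.

**(C1)** We prove a contraction estimate for a family of two-variable recursions by a single application of the triangle inequality (Proposition 2).

**(C2)** We deduce [15, Theorem 1] with its exact constants (Theorem 1). The complete proof occupies Appendices A and B.1–B.3. It imports only the two classical facts in Section 2, both of which the original proof also uses.

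**(C3)** From the same estimate we obtain a stronger form of [15, Theorem 2], the bound for KIPLMC2 (Theorem 2).

**Relations to existing work.** The proof in [15] rescales time and space, checks that the noise covariances transform correctly, and invokes Theorem 2 of Dalalyan and Riou-Durand [5]. That theorem carries the difficulty. Its proof, which refines [4], has four stages:

1. prove contraction of the continuous diffusion;
2. restart an auxiliary diffusion from every iterate and compare it with the scheme;
3. bound the velocity of this non-stationary process in terms of the current error;
4. absorb the resulting feedback into the contraction rate.

We contract the scheme itself, so stages 1, 3 and 4 disappear. The comparison in stage 2 is made with one stationary process, whose velocity is exactly Gaussian.

The plan of contracting the integrator and measuring its local error at equilibrium is that of Sanz-Serna and Zygalakis [14], who also reduce to small matrices through an averaged Hessian. On that route, contraction has been the laborious step. It is obtained from generalised eigenvalue calculations in [14], and from the positivity of Schur complements in [10]. Kim, Gruffaz, Park and Durmus [8] devote about a dozen pages to it for the exponential integrator. They cover much larger steps than we do, but their hypothesis forces $\gamma^2\ge 11L/6$ (in the notation below), whereas Theorem 1 must reach $\gamma^2=\mu+L$. Our addition is the weight in Proposition 2, which reduces this step to a few lines throughout the required range.

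Several other ingredients are borrowed. The $N^{-1/2}$ scaling of the particles comes from [1, 15], and the unweighted coordinates $(z+v/\gamma,\,v/\gamma)$ from [5]. Step-size dependent norms appear in [10]. Splitting a planar linear map into rotation and reflection parts is classical. For KIPLMC2 we use the comparison with exact Hamiltonian dynamics from [10, 11], and the known heavy-ball form of the scheme (see, e.g., [3]).

Section 2 states the background facts and Section 3 the algorithms. Section 4 contains the results, which are proved in the Appendix.

#### Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|\xi\|_{L^2}=\mathbb E[\|\xi\|^2]^{1/2}$. The Wasserstein-2 distance is $W_2$, and $[N]=\{1,\dots,N\}$. Throughout,

$$
d_z=d_\theta+Nd_x,\qquad \sigma=\sqrt{d_z/N}.
$$

## 2 Technical Background

### 2.1 The kinetic Langevin diffusion

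Let $f\in C^2(\mathbb R^{d_z})$ be strongly convex with Lipschitz gradient, let $\gamma>0$, and let $\mathbf B$ be a standard Brownian motion. The equation

$$
\mathrm d\mathbf Z_t=\mathbf V_t\,\mathrm dt,\qquad
\mathrm d\mathbf V_t=-\gamma\mathbf V_t\,\mathrm dt-\nabla f(\mathbf Z_t)\,\mathrm dt+\sqrt{2\gamma/N}\,\mathrm d\mathbf B_t \tag{1}
$$

has a unique strong solution. It leaves $\pi\otimes\mathcal N(0,N^{-1}I)$ invariant, where $\pi\propto e^{-Nf}$ [12, Section 6.1].

### 2.2 Marginals of log-concave densities

Let $G(\theta,x)$ be real-valued and jointly convex, with $\int e^{-G(\theta,x)}\,\mathrm dx<\infty$ for every $\theta$. Prékopa's theorem [13] states that $\theta\mapsto-\log\int e^{-G(\theta,x)}\,\mathrm dx$ is convex.

## 3 Kinetic Interacting Particle Langevin Monte Carlo

Both algorithms of [15] discretise the following system, where $i\in[N]$ and the Brownian motions are independent:

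$$
\begin{aligned}
\mathrm d\boldsymbol\theta_t&=\mathbf V^\theta_t\,\mathrm dt,&
\mathrm d\mathbf V^\theta_t&=-\gamma\mathbf V^\theta_t\,\mathrm dt-\frac1N\sum_{j=1}^N\nabla_\theta U(\boldsymbol\theta_t,\mathbf X^j_t)\,\mathrm dt+\sqrt{2\gamma/N}\,\mathrm d\mathbf B^0_t,\\
\mathrm d\mathbf X^i_t&=\mathbf V^{x_i}_t\,\mathrm dt,&
\mathrm d\mathbf V^{x_i}_t&=-\gamma\mathbf V^{x_i}_t\,\mathrm dt-\nabla_xU(\boldsymbol\theta_t,\mathbf X^i_t)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm d\mathbf B^i_t .
\end{aligned}
$$

Dividing the second row by $\sqrt N$ gives exactly (1), in the variables

$$
Z=(\theta,N^{-1/2}X^1,\dots,N^{-1/2}X^N),\qquad V=(V^\theta,N^{-1/2}V^{x_1},\dots,N^{-1/2}V^{x_N}),
$$

with potential

$$
f(\theta,z^1,\dots,z^N)=\frac1N\sum_{i=1}^NU(\theta,\sqrt N z^i). \tag{2}
$$

We use these variables from now on. The measure $\pi\propto e^{-Nf}$ is the one denoted $\widetilde\pi_Z$ in [15].

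### 3.1 Exponential Integrator (KIPLMC1)

Fix a step size $\eta>0$. Given $(Z_n,V_n)$ at time $n\eta$, the next iterate $(Z_{n+1},V_{n+1})$ is the exact solution at time $(n+1)\eta$ of

$$
\mathrm d\mathbf Z_t=\mathbf V_t\,\mathrm dt,\qquad
\mathrm d\mathbf V_t=-\gamma\mathbf V_t\,\mathrm dt-\nabla f(Z_n)\,\mathrm dt+\sqrt{2\gamma/N}\,\mathrm d\mathbf B_t . \tag{3}
$$

The estimate $\theta_n$ is the first block of $Z_n$.

### 3.2 A Splitting Scheme (KIPLMC2)

Let $\delta=e^{-\gamma\eta/2}$. One iteration applies the following maps in the order O, B, A, B, O, with a fresh standard Gaussian $\xi$ in each O step:

$$
\mathrm O:\ V\leftarrow\delta V+\sqrt{(1-\delta^2)/N}\,\xi,\qquad
\mathrm B:\ V\leftarrow V-\tfrac\eta2\nabla f(Z),\qquad
\mathrm A:\ Z\leftarrow Z+\eta V .
$$

## 4 Nonasymptotic Analysis

### 4.1 Assumptions

We work under the hypotheses of [15].

**A1.** $U\in C^2(\mathbb R^{d_\theta+d_x})$ and $\nabla^2U\succeq\mu I$ for some $\mu>0$.

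**A2.** $\nabla U$ is $L$-Lipschitz.

The initial position $Z_0$ has a law $\nu$ with finite second moment, and $V_0\sim\mathcal N(0,N^{-1}I)$. Equivalently, $V_0^\theta\sim\mathcal N(0,N^{-1}I)$ and $V_0^{x_i}\sim\mathcal N(0,I)$, independently.

Let $\bar Z_\star\sim\pi$ be any random vector independent of $V_0$, take the driving noise independent of $(Z_0,V_0,\bar Z_\star)$, and set

$$
D=\|Z_0-\bar Z_\star\|_{L^2}.
$$

One may always draw $\bar Z_\star$ independently of everything else. If $Z_0$ and $V_0$ are independent, every coupling of $\nu$ and $\pi$ is admissible, including one with $D=W_2(\nu,\pi)$.

### 4.2 The proof strategy

We run the algorithm alongside a process $(\bar Z_t,\bar V_t)$ in equilibrium, started at $(\bar Z_\star,V_0)$ and driven by the same noise. If $\vartheta$ has the law $\pi_\Theta$ of the first block under $\pi$, then

$$
\|\theta_n-\bar\theta_\star\|_{L^2}\le
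\underbrace{\|Z_n-\bar Z_{n\eta}\|_{L^2}}_{\text{coupling}}
+\underbrace{\|\vartheta-\bar\theta_\star\|_{L^2}}_{\text{concentration}}. \tag{4}
$$

Proposition 1 bounds the second term. In the first term the noise cancels. What remains is a linear recursion, which contracts by Proposition 2, perturbed by the variation of $\nabla f(\bar Z_t)$ over one step.

### 4.3 Convergence bounds

#### 4.3.1 Concentration of the stationary measure

The following bound is known [15], and rests on a standard moment estimate for strongly log-concave laws [2, 7]. We include a direct proof.

**Proposition 1.** *Under A1, $\kappa$ has a unique minimiser $\bar\theta_\star$, and $\vartheta\sim\pi_\Theta$ satisfies*

$$
\|\vartheta-\bar\theta_\star\|_{L^2}\le\sqrt{\frac{d_\theta}{\mu N}} .
$$

*Proof.* See Appendix B.1. ∎

#### 4.3.2 Contraction of one step

The next statement is deterministic and is the core of the argument.

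**Proposition 2.** *Let $0<\beta\le\alpha$, $\Gamma\ge\mu+L$ and $\alpha\Gamma\le\mu/(4L)$. For a symmetric matrix $H$ with spectrum in $[\mu,L]$, define*

$$
T_H(u,w)=\big(u-\alpha H(u-w),\ (1-\beta\Gamma)w-\beta H(u-w)\big),
\qquad
\|(u,w)\|_*^2=\|u\|^2+\frac\alpha\beta\|w\|^2 .
$$

*Then $\|T_H(u,w)\|_*\le\big(1-\tfrac67\beta\mu\big)\|(u,w)\|_*$ for all $u,w$.*

*Proof.* See Appendix B.2. ∎

The weight $\alpha/\beta$ makes the interaction between $u$ and $w$ exactly antisymmetric, for every $H$ at once. The interaction therefore affects the norm only at second order.

#### 4.3.3 Nonasymptotic analysis of KIPLMC1

We can now state the main result, which is [15, Theorem 1].

**Theorem 1.** *Assume A1 and A2, and initialise as in Section 4.1. If $\gamma\ge\sqrt{\mu+L}$ and $0<\eta\le\mu/(4\gamma L)$, then the iterates of KIPLMC1 satisfy, for all $n\ge0$,*

$$
\mathbb E[\|\theta_n-\bar\theta_\star\|^2]^{1/2}\le
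\sqrt2\,D\Big(1-\frac{3\mu\eta}{4\gamma}\Big)^n
+\sqrt2\,\frac L\mu\,\eta\sqrt{\frac{d_\theta+Nd_x}{N}}
+\sqrt{\frac{d_\theta}{\mu N}} .
$$

*Proof.* See Appendix B.3. ∎

For fixed $\mu,L,\gamma$ and small $\varepsilon$, the choices $N\asymp d_\theta\varepsilon^{-2}$ and $\eta\asymp\varepsilon d_x^{-1/2}$ give error $\varepsilon$ after $\widetilde{\mathcal O}(\sqrt{d_x}\,\varepsilon^{-1})$ steps.

#### 4.3.4 Nonasymptotic analysis of KIPLMC2

A different choice of $\alpha,\beta,\Gamma$ handles the splitting scheme.

**Theorem 2.** *Assume A1 and A2, and initialise as in Section 4.1. If $\gamma\ge\sqrt{\mu+L}$ and $0<\eta\le\mu/(5\gamma L)$, then the iterates of KIPLMC2 satisfy, for all $n\ge0$,*

$$
\mathbb E[\|\theta_n-\bar\theta_\star\|^2]^{1/2}\le
2D\Big(1-\frac{2\mu\eta}{3\gamma}\Big)^n
+\frac L\mu\,\eta\sqrt{\frac{d_\theta+Nd_x}{N}}
+\sqrt{\frac{d_\theta}{\mu N}} .
$$

*Proof.* See Appendix B.4. ∎

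**Remark 1.** Theorem 2 of [15] assumes $\gamma\ge2\sqrt L$ and $\eta\le\mu/(33\gamma^3)$, which imply our conditions, and takes $V_0$ independent of $Z_0$. Up to a constant depending on $\mu,L,\gamma$, its bound is

$$
\big(\sqrt N\,W_2(\nu,\pi)+\eta N\sqrt{d_z}\big)e^{-\mu\eta n/(6\gamma)}+\eta\sqrt{Nd_z}+\sqrt{d_\theta/N}.
$$

This follows from ours with $D=W_2(\nu,\pi)$. The growth in $N$ is thus an artefact, as suspected in [15], and KIPLMC2 has the same order of complexity as KIPLMC1. The loss comes from the time rescaling used there: the order $\sqrt d/\varepsilon$ for this integrator as a sampler is already in [11].

## 5 Conclusions

Both KIPLMC error bounds follow from a norm estimate for a $2\times2$ matrix and a comparison with one process in equilibrium. The proof also explains the hypotheses of Theorem 1. The friction condition controls the second diagonal entry of the matrix, and the step-size condition controls the off-diagonal entries. The rate constant $\frac34$ arises as $\frac67\cdot\frac78$.

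# Appendix

## A Preliminary results

**Lemma A.1.** *Assume A1 and A2.*

*(i) For all $z,z'$ we have $\nabla f(z)-\nabla f(z')=H(z-z')$ for a symmetric matrix $H$ with spectrum in $[\mu,L]$.*

*(ii) If $\bar Z_t=\bar Z_0+\int_0^t\bar V_s\,\mathrm ds$ and each $\bar V_s$ has law $\mathcal N(0,N^{-1}I)$, then*

$$
\|\nabla f(\bar Z_t)-\nabla f(\bar Z_{t'})\|_{L^2}\le L\sigma|t-t'| .
$$

*Proof.* By (2), the second derivative of $f$ in a direction $h=(h^0,\dots,h^N)$ is an average of second derivatives of $U$ in the directions $(h^0,\sqrt Nh^i)$, $i\in[N]$. The squared lengths of these directions average to $\|h\|^2$, so $\mu I\preceq\nabla^2f\preceq LI$. For (i), take $H=\int_0^1\nabla^2f(z'+s(z-z'))\,\mathrm ds$. Part (ii) follows from (i), Minkowski's inequality and $\|\bar V_s\|_{L^2}=\sigma$. ∎

## B Proofs of main results

### B.1 Proof of Proposition 1

Integrating out $z^1,\dots,z^N$ in $e^{-Nf}$ gives $\pi_\Theta\propto e^{-N\kappa}$. Prékopa's theorem, applied to $U(\theta,x)-\frac\mu2\|\theta\|^2$, shows that $\kappa$ is $\mu$-strongly convex. It therefore has a unique minimiser, which we translate to $0$.

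The function $\kappa-\frac\mu2\|\cdot\|^2$ is then convex and minimal at $0$, so it is nondecreasing along rays from $0$. That is, $\kappa(\theta)-\kappa(t\theta)\ge\frac\mu2(1-t^2)\|\theta\|^2$ for $0<t<1$. A change of variables and $e^r\ge1+r$ give

$$
t^{-d_\theta}=\frac{\int e^{-N\kappa(t\theta)}\,\mathrm d\theta}{\int e^{-N\kappa(\theta)}\,\mathrm d\theta}
=\mathbb E\,e^{N(\kappa(\vartheta)-\kappa(t\vartheta))}
\ge1+\frac{N\mu}2(1-t^2)\,\mathbb E\|\vartheta\|^2 .
$$

The claim follows because $(t^{-d_\theta}-1)/(1-t^2)\to d_\theta/2$ as $t\uparrow1$. ∎

### B.2 Proof of Proposition 2

After diagonalising $H$ in an orthonormal basis, it suffices to treat a scalar $H=\lambda\in[\mu,L]$. In the coordinates $(u,\sqrt{\alpha/\beta}\,w)$, the norm $\|\cdot\|_*$ is Euclidean and $T_\lambda$ has matrix

$$
M=\begin{pmatrix}a&b\\-b&c\end{pmatrix},\qquad
a=1-\alpha\lambda,\quad c=1-\beta(\Gamma-\lambda),\quad b=\sqrt{\alpha\beta}\,\lambda .
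$$

Since $\lambda\ge\mu$, $\Gamma-\lambda\ge\mu$ and $\beta\le\alpha$, the hypotheses give

$$
\max(a,c)\le1-\beta\mu,\qquad a+c\ge2-\alpha\Gamma\ge\tfrac74,\qquad b^2\le\alpha\beta\,\Gamma L\le\tfrac14\beta\mu .
$$

Put $s=(a+c)/2$ and split $M$ into a scaled reflection and a scaled rotation:

$$
M=\frac{a-c}2\begin{pmatrix}1&0\\0&-1\end{pmatrix}+\begin{pmatrix}s&b\\-b&s\end{pmatrix}.
$$

By the triangle inequality and $\sqrt{s^2+b^2}\le s+b^2/(2s)$,

$$
\|M\|\le\frac{|a-c|}2+\sqrt{s^2+b^2}\le\max(a,c)+\frac{b^2}{a+c}\le1-\beta\mu+\frac{\beta\mu}7 . \qquad ∎
$$

### B.3 Proof of Theorem 1

Set

$$
\alpha=\frac\eta\gamma,\qquad\beta=\frac{1-e^{-\gamma\eta}}{\gamma^2},\qquad\Gamma=\gamma^2,\qquad\rho=\frac{3\mu\eta}{4\gamma}.
$$

Then $\alpha\Gamma=\gamma\eta\le\mu/(4L)\le\frac14$. The inequalities $r-r^2/2\le1-e^{-r}\le r$ at $r=\gamma\eta$ give $\frac78\alpha\le\beta\le\alpha$. Hence Proposition 2 applies, with contraction factor at most $1-\frac67\cdot\frac78\alpha\mu=1-\rho$.

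Let $(\bar Z_t,\bar V_t)$ solve (1) from $(\bar Z_\star,V_0)$, with the Brownian motion used in (3). By Section 2.1 this process is stationary. Define

$$
w=(\mathbf V-\bar V)/\gamma,\qquad u=\mathbf Z-\bar Z+w,
$$

and write $u_n,w_n$ for their values at time $n\eta$. Subtracting (1) from (3) gives, at time $n\eta+s$ with $0<s<\eta$,

$$
\dot u=-g/\gamma,\qquad\dot w=-\gamma w-g/\gamma,\qquad g=\nabla f(Z_n)-\nabla f(\bar Z_{n\eta+s}).
$$

By Lemma A.1, $g=H_n(u_n-w_n)+\Delta_n(s)$, where $H_n$ is symmetric with spectrum in $[\mu,L]$ and

$$
\Delta_n(s)=\nabla f(\bar Z_{n\eta})-\nabla f(\bar Z_{n\eta+s}),\qquad\|\Delta_n(s)\|_{L^2}\le L\sigma|s| . \tag{5}
$$

Integrating over the step and using $e^{-\gamma\eta}=1-\beta\Gamma$, we obtain

$$
(u_{n+1},w_{n+1})=T_{H_n}(u_n,w_n)-\frac1\gamma\int_0^\eta\big(\Delta_n(s),\,e^{-\gamma(\eta-s)}\Delta_n(s)\big)\,\mathrm ds .
$$

The integrand has $\|\cdot\|_*$-norm at most $\sqrt{1+8/7}\,\|\Delta_n(s)\|\le\frac32\|\Delta_n(s)\|$. Let $R_n=\mathbb E[\|(u_n,w_n)\|_*^2]^{1/2}$. Proposition 2, applied pathwise, and Minkowski's inequality give

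$$
R_{n+1}\le(1-\rho)R_n+\frac{3L\sigma\eta^2}{4\gamma}=(1-\rho)R_n+\rho\,\frac{L\sigma\eta}\mu .
$$

Since $w_0=0$, we have $R_0=D$, and so $R_n\le(1-\rho)^nD+L\sigma\eta/\mu$ by induction. Finally, $\beta\le\alpha$ gives

$$
\|Z_n-\bar Z_{n\eta}\|_{L^2}=\|u_n-w_n\|_{L^2}\le\sqrt2\,R_n .
$$

Substituting this and Proposition 1 into (4) proves the theorem. ∎

### B.4 Proof of Theorem 2

**The coupling.** Start $(\bar Z,\bar V)$ at $(\bar Z_\star,V_0)$. Apply the same O steps as the algorithm, with the same Gaussians, but replace each block BAB by the exact flow of $\ddot z=-\nabla f(z)$ for time $\eta$. This flow preserves volume and energy, and O preserves $\mathcal N(0,N^{-1}I)$. The law of $(\bar Z,\bar V)$ is therefore always $\pi\otimes\mathcal N(0,N^{-1}I)$, so (4) and (5) remain valid.

Put $q=e^{-\gamma\eta}$ and $z_n=Z_n-\bar Z_{n\eta}$, and write $\nabla f(Z_n)-\nabla f(\bar Z_{n\eta})=H_nz_n$ as in Lemma A.1. Let $v_n^-$ and $v_n^+$ be the velocity differences just before and just after the O steps at time $n\eta$. Then $v_0^+=0$, and $v_n^+=qv_n^-$ for $n\ge1$. Comparing BAB with Taylor's formula for the flow, forwards and (for $n\ge1$) backwards, gives

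$$
z_{n\pm1}=z_n\pm\eta v_n^\pm-\frac{\eta^2}2(H_nz_n+e_n^\pm),\qquad
e_n^\pm=\frac2{\eta^2}\int_0^\eta(\eta-s)\Delta_n(\pm s)\,\mathrm ds .
$$

Adding $q$ times the backward identity to the forward one eliminates the velocities:

$$
z_{n+1}-z_n=q(z_n-z_{n-1})-\frac{\eta^2}2(1+q)(H_nz_n+e_n),\qquad e_n=\frac{e_n^++qe_n^-}{1+q}. \tag{6}
$$

This recursion also holds at $n=0$ if we set $z_{-1}=z_1$ and $e_0=e_0^+$. By (5), $\|e_n\|_{L^2}\le L\sigma\eta/3$ for all $n\ge0$.

**Reduction to Proposition 2.** Define

$$
w_n=\frac q{1-q}(z_n-z_{n-1}),\quad u_n=z_n+w_n,\quad
\alpha=\frac{\eta^2(1+q)}{2(1-q)},\quad\beta=q\alpha,\quad\Gamma=\frac{1-q}\beta .
$$

Then (6) becomes

$$
(u_{n+1},w_{n+1})=T_{H_n}(u_n,w_n)-(\alpha e_n,\beta e_n).
$$

With $r=\gamma\eta\le\mu/(5L)\le\frac15$, we have $q\ge\frac45$ and

$$
\alpha\Gamma=e^r-1\le\frac r{1-r}\le\frac\mu{4L},\qquad
\Gamma\ge\frac{4\sinh^2(r/2)}{\eta^2}\ge\gamma^2,\qquad
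\alpha=\frac{\eta^2}2\coth\frac r2\ge\frac\eta\gamma .
$$

So Proposition 2 applies. Since $\frac67\cdot\frac45\ge\frac23$, the contraction factor is at most $1-\rho$, where now $\rho=\frac23\alpha\mu$. Define $R_n$ as in B.3 and put $K=L\sigma\eta/(\sqrt2\mu)$. Then

$$
R_{n+1}\le(1-\rho)R_n+\sqrt2\,\alpha\,\frac{L\sigma\eta}3=(1-\rho)R_n+\rho K .
$$

**The initial value.** We have $w_0=\frac{q\alpha}{1+q}(H_0z_0+e_0)$ and $\alpha L\le\alpha\Gamma\le\frac14$. Hence $\|w_0\|_{L^2}\le\frac18(D+\sigma\eta/3)$, and

$$
R_0\le D+\sqrt{1+1/q}\,\|w_0\|_{L^2}\le\frac{19}{16}D+\frac{\sigma\eta}{16}\le\sqrt2\,D+K .
$$

By induction, $R_n\le\sqrt2\,D(1-\rho)^n+K$. Since $2\mu\eta/(3\gamma)\le\rho<1$,

$$
\|z_n\|_{L^2}\le\sqrt2\,R_n\le2D\Big(1-\frac{2\mu\eta}{3\gamma}\Big)^n+\frac{L\sigma\eta}\mu .
$$

The theorem follows from (4) and Proposition 1. ∎
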